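\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proof}{\noindent\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Sharp thresholds for large distortion dimension reduction on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G_m:\R^n\longrightarrow\R^m$ be a Gaussian matrix, let $X$ be an arbitrary subset of $\R^n$ and let $D\geq2$. How does the probability that for some $L>0$ and all $x,y\in X$
\[
  \frac{L}{D}\|x-y\|_2\leq\|G_mx-G_my\|_2\leq L\|x-y\|_2
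\]
depend on $m$? We prove that it passes from nearly $0$ to nearly $1$ in a window of length $O(\sqrt{m_*})$ around a critical dimension $m_*$, with constants independent of $X$, $n$ and $D$. The same holds for every monotone property of a random subspace, and in particular for escape from an arbitrary closed cone, where it was known under a convexity assumption. The order $\sqrt{m_*}$ is optimal, and for monotone properties we obtain the asymptotically best constant.
\end{abstract}

\section{Introduction}

Random linear maps reduce dimension while nearly preserving distances. For finite sets this is the lemma of Johnson and Lindenstrauss \cite{jl}; see \cite{jain} for the sharp bound on the dimension. Gordon \cite{gordon88} treated an arbitrary set $S$ of unit vectors. A Gaussian matrix is almost a multiple of an isometry on $S$ when the number of its rows is much larger than the squared Gaussian width of $S$, and its kernel is likely to miss $S$ as soon as that number is slightly larger than the squared width.

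When a large distortion is allowed, far fewer rows may suffice, and the width no longer gives the answer. Dmitriyuk and Gordon studied this regime in \cite{dg09,dg13}, with attention to the probability of success. Their theorem covers a class of $\psi_2$ matrices with a small ball property, and its Gaussian case reads as follows.
\begin{theorem}[\cite{dg13}]\label{dg}
Let $D$ exceed a suitable absolute constant, let $W_1,\ldots,W_p$ be affine subspaces of $\R^n$ of dimension at most $k$, and let $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$. There is $L>0$ such that with probability at least $1-2D^{-m/5}$ an $m\times n$ standard Gaussian matrix $G$ satisfies
\[
  \frac LD\|x-y\|_2\leq\|Gx-Gy\|_2\leq L\|x-y\|_2
\]
whenever $x$ and $y$ lie in a common $W_l$.
\end{theorem}

Results of this kind give a sufficient number of rows. They do not say how the probability behaves, for a given set, near the number of rows which is actually needed. That question has been answered for escape from a \emph{convex} cone, where Gordon's bound has a converse (Stojnic \cite{stojnic}, Amelunxen, Lotz, McCoy and Tropp \cite{almt}). The probability then jumps in a window whose length is at most of the order of the square root of its location \cite{almt,mt,gnp}. This accounts for phase transitions in convex signal recovery, such as the weak threshold of Donoho and Tanner \cite{dt}. The proofs rest on convex duality and on conic intrinsic volumes. They do not apply to a union of subspaces or of cones, or to the set of directions determined by a general subset of $\R^n$. Concentration of measure does not settle the matter either. It determines $\min_{x\in S}\|Gx\|_2$ up to an additive constant, while at large distortion this minimum may be far smaller than $1$.

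We show that the jump takes place for every set. For any closed $S\subset S^{n-1}$ and any $D\geq2$, let $p_m$ be the probability that a Gaussian matrix with $m$ rows has distortion at most $D$ on $S$. Theorem \ref{main} provides an integer $m_*=m_*(S,D)$ such that for all $m$
\begin{equation}\label{sharp}
  \big|p_m-\one_{\{m\geq m_*\}}\big|\leq C\exp\big(-c(\sqrt m-\sqrt{m_*})^2\big),
\end{equation}
where $c,C$ are absolute constants. We do not give a formula for $m_*$; results such as Theorem \ref{dg} bound it from above. The estimate is particular to large distortions, since it cannot hold uniformly as $D$ tends to $1$.

The main step is to prove \eqref{sharp} for \emph{every} increasing property of the matrix $G^TG$ (Theorem \ref{monotone}), and hence for every property of a random subspace which is inherited by smaller subspaces (Theorem \ref{subspaces}). The resulting tail bound has the same form as the bound of \cite{almt} for convex cones. Moreover, no increasing property has an asymptotically slower transition than escape from a small spherical cap (Theorem \ref{constant}). Among matrices with i.i.d. centered entries of finite variance, only the Gaussian ones have such universal thresholds (Proposition \ref{only}).

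That symmetry forces sharp thresholds is the principle of Friedgut and Kalai \cite{fk}, and Rossman \cite{rossman} proved a threshold theorem for subspaces over finite fields. Here the symmetry which matters is the action of the orthogonal group on the rows. We show that deleting two rows after a random rotation gains a full derivative in Gauss space, with a sharp constant which does not depend on $n$ (Lemma \ref{key}). The increase in probability produced by two new rows therefore controls a surface area, and the isoperimetric inequality applies. Related ideas are the comparison of a Radon transform with a heat semigroup by Klartag and Regev \cite{kr}, and Mattila's bounds for projections in terms of capacity \cite{mattila}.

These theorems apply to problems whose critical dimension is not known. For example, recovery from Gaussian measurements by minimizing any penalty, convex or not, has a sharp phase transition, whether one asks to recover one signal or a whole class of signals simultaneously. Likewise, for every norm on $\R^n$ and every $D>1$, the dimension $k_*$ at which random subspaces cease to be $D$-Euclidean is determined up to $O(\sqrt{k_*})$. Thus the random form of Dvoretzky's theorem has a sharp threshold in every normed space.

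\section{Preliminaries}

The letters $c,C$ denote positive absolute constants which may change from line to line, while $c_1,c_2,\ldots$ keep their values. We write $\Phi$ for the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave on $[0,1]$, symmetric about $\frac12$, vanishes at the endpoints, and satisfies $I(r)\geq cr\sqrt{\ln(1/r)}$ for $0<r\leq\frac12$. For symmetric matrices, $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite. Measurable means universally measurable, which includes analytic sets and their complements.

\begin{definition}
Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\R^n$. Let $G_m$ be the matrix with rows $g_1,\ldots,g_m$, and put $Q_m=G_m^TG_m$ and $Q_0=0$. For a nonempty closed set $S\subset S^{n-1}$ and $m\geq1$ put
\[
  a_m=\min_{x\in S}\|G_mx\|_2,\quad b_m=\max_{x\in S}\|G_mx\|_2,\quad
  \beta_m=\E b_m,\quad \mu_m=\E\|G_me_1\|_2.
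\]
The distortion of $G_m$ on $S$ is $b_m/a_m$.
\end{definition}

Recall that $\frac m{\sqrt{m+1}}\leq\mu_m\leq\sqrt m$. Both $a_m$ and $b_m$ are $1$-Lipschitz functions of $G_m$. Hence each has variance at most $1$, and deviates from its mean by $2t$ in a given direction with probability at most $e^{-t^2}$. Their means are estimated by Gordon's theorem \cite{gordon88}.
\begin{theorem}\label{gordon}
$\E a_m\geq\mu_m-\beta_1$ and $\beta_m\leq\mu_m+\beta_1$.
\end{theorem}

We shall use the majorizing measure theorem \cite{talagrand} in the following form.
\begin{theorem}\label{tal}
Let $\{Z_x\}_{x\in N}$ be a centered Gaussian process on a finite set and put $d(x,y)^2=\E(Z_x-Z_y)^2$. If $\{Y_x\}_{x\in N}$ is a centered process with $Pr(|Y_x-Y_y|>td(x,y))\leq2e^{-t^2/2}$ for all $x,y\in N$ and $t>0$, then $\E\max_xY_x\leq c_1\E\max_xZ_x$.
\end{theorem}

Let $\gamma$ be the standard Gaussian measure on a Euclidean space $H$, and let $L_2(\gamma)=\bigoplus_{r\geq0}\mathcal H_r$ be the Hermite decomposition; see \cite{janson}. The space $\mathcal H_r$ is isometric to the space of symmetric tensors in $H^{\otimes r}$. Under this identification an orthogonal map $V$ of $H$ acts as $V^{\otimes r}$, and conditioning on an orthogonal projection $P$ of $H$ acts as $P^{\otimes r}$. A function $f=\sum f_r$ belongs to the Sobolev space $W^{1,2}(\gamma)$ exactly when $\sum r\E f_r^2$ is finite, and then this sum equals $\E\|\nabla f\|_2^2$. The Gaussian isoperimetric inequality and the coarea formula give the next statement; see \cite{ledoux}.
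\begin{theorem}\label{iso}
If $u\in W^{1,2}(\gamma)$ and $0\leq u\leq1$ then
\[
  \E\|\nabla u\|_2\geq\int_0^1I\big(\gamma\{u>s\}\big)\,ds.
\]
\end{theorem}

We also need two classical facts about the orthogonal group $O(l)$. For a perfect matching $\pi$ of $\{1,\ldots,2d\}$, let $\delta_\pi^{(l)}\in(\R^l)^{\otimes2d}$ be the sum of the tensors $e_{i_1}\otimes\cdots\otimes e_{i_{2d}}$ over all sequences of indices which are constant on the pairs of $\pi$. Let $\Gamma_l$ be the matrix $\big(\langle\delta_\pi^{(l)},\delta_\sigma^{(l)}\rangle\big)_{\pi,\sigma}$. Its $(\pi,\sigma)$ entry is $l$ raised to the number of components of the graph $\pi\cup\sigma$. Part 1 below is in \cite{weyl}, and for part 2 see \cite{hw,cm,zj}.
\begin{theorem}\label{brauer}
1. The $O(l)$-invariant vectors of $(\R^l)^{\otimes2d}$ are spanned by the $\delta_\pi^{(l)}$.\\
2. There are mutually orthogonal projections $P_\lambda$, indexed by the partitions $\lambda$ of $d$ and independent of $l$, such that
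\[
  \Gamma_l=\sum_\lambda\Big(\prod_{(i,j)\in\lambda}(l+2j-i-1)\Big)P_\lambda,
\]
where $(i,j)\in\lambda$ means that $1\leq j\leq\lambda_i$.
\end{theorem}

The following smoothing inequality is the basis of the paper.
\begin{lemma}\label{key}
Let $m\geq1$ and let $P:\R^{m+2}\longrightarrow\R^m$ delete the last two coordinates. Let $h$ be a function on the $m\times n$ matrices with $\E h(G_m)^2<\infty$. For an $(m+2)\times n$ matrix $X$ put
\[
  f(X)=\int_{O(m+2)}h(PUX)\,dU,
\]
where $dU$ is the Haar probability measure. Then $f\in W^{1,2}(\gamma)$ and
\begin{equation}\label{keyineq}
  \E f^2+\frac1m\E\|\nabla f\|_2^2\leq\E h^2.
\end{equation}
\end{lemma}
\proof We first check that for every $d\geq1$
\begin{equation}\label{gram}
  \Gamma_m\preceq\frac m{m+2d}\,\Gamma_{m+2}.
\end{equation}
If $\lambda$ has more than $m$ parts then it contains the cell $(m+1,1)$, so the corresponding eigenvalue of $\Gamma_m$ is $0$, while that of the Gram matrix $\Gamma_{m+2}$ is nonnegative. Otherwise all the factors in both eigenvalues are positive. List the cells of $\lambda$ row by row. The $s$-th cell $(i,j)$ has $j\leq s$, so $2j-i-1\leq2s-2$, and the ratio of the two eigenvalues is
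\[
  \prod_{(i,j)\in\lambda}\frac{m+2j-i-1}{m+2+2j-i-1}\leq
  \prod_{s=1}^d\frac{m+2s-2}{m+2s}=\frac m{m+2d}.
\]

Now take $H=\R^{m+2}\otimes\R^n$. Let $\Pi$ be the operator on $L_2(\gamma)$ which averages over $O(m+2)$, and let $\Lambda$ be the conditional expectation given the first $m$ rows. Both are orthogonal projections which preserve each $\mathcal H_r$. For odd $r$ the operator $\Pi$ vanishes on $\mathcal H_r$, because $O(m+2)$ contains minus the identity. For $r=2d$, Theorem \ref{brauer} shows that an element of $\Pi\mathcal H_r$ corresponds to a tensor $F=\sum_\pi\delta_\pi^{(m+2)}\otimes v_\pi$ with $v_\pi\in(\R^n)^{\otimes2d}$. Then $\Lambda F=\sum_\pi\delta_\pi^{(m)}\otimes v_\pi$. The matrix $V=(\langle v_\pi,v_\sigma\rangle)$ is positive semidefinite, so \eqref{gram} gives
\[
  \|\Lambda F\|^2=\mathrm{tr}(\Gamma_mV)\leq\frac m{m+2d}\mathrm{tr}(\Gamma_{m+2}V)=\frac m{m+2d}\|F\|^2.
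\]
Thus on every $\mathcal H_r$ the operator $\Lambda\Pi$, and therefore its adjoint $\Pi\Lambda$, has squared norm at most $\frac m{m+r}$. Regarding $h$ as a function of the first $m$ rows of $X$, we have $f=\Pi\Lambda h$. Hence $(1+\frac rm)\E f_r^2\leq\E h_r^2$, and we sum over $r$.
\qed

\begin{remark}
For $h(Y)=\|Ye_1\|_2^2-m$ both sides of \eqref{keyineq} equal $2m$, so the constant is sharp for all $m$ and $n$.
\end{remark}

The last tool is needed only for the best constant in Theorem \ref{constant}. We prove it in the appendix by the method of Mossel and Neeman \cite{mn} and De, Mossel and Neeman \cite{dmn}.
\begin{proposition}\label{noise}
For each $0<\rho<1$ there is a sequence $\varepsilon_m(\rho)\rightarrow0$ with the following property. Let $X,Y$ be independent standard Gaussian $m\times n$ matrices and put $X'=\rho X+\sqrt{1-\rho^2}\,Y$. Let $\chi$ be a measurable $\{0,1\}$-valued function which is invariant under left multiplication by $O(m)$, and put $z=\Phi^{-1}(\E\chi(X))$. Then
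\[
  \E|\chi(X)-\chi(X')|\geq\frac{\arccos(\rho^2)}\pi\exp\Big(-\frac{z^2}{1+\rho^2}\Big)-\varepsilon_m(\rho).
\]
\end{proposition}

\section{Sharp thresholds for large distortion embeddings}

\begin{definition}
An increasing property is a nonempty measurable set $\mathcal A$ of nonzero positive semidefinite $n\times n$ matrices such that $Q\in\mathcal A$ and $Q\preceq Q'$ imply $Q'\in\mathcal A$. We write $q_m=Pr(Q_m\in\mathcal A)$.

A hereditary family is a measurable family $\mathcal F$ of linear subspaces of $\R^n$ which contains $\{0\}$, does not contain $\R^n$, and contains every subspace of each of its members.

Let $\{p_m\}_{m\geq0}$ be a sequence in $[0,1]$ with $p_0=0$ and $p_m\rightarrow1$. A threshold of this sequence is an integer $m_*\geq1$ with $p_{m_*-1}\leq\frac12\leq p_{m_*}$.
\end{definition}

The sequence $q_m$ is nondecreasing, $q_0=0$, and $q_m\rightarrow1$ because $Q_m/m$ tends to the identity almost surely. We give three examples, leaving aside the trivial cases in which every subspace belongs to the family.

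\medskip

\noindent\textbf{Example:} For a closed set $S\subset S^{n-1}$ and $s>0$, the condition $a_m\geq s$ is an increasing property of $Q_m$. The subspaces which miss $S$ form a hereditary family.

\medskip

\noindent\textbf{Example:} Let $\phi$ be a Borel function on $\R^n$ and let $X\subset\R^n$ be a Borel set. Let $\mathcal F$ consist of the subspaces $E$ with $\phi(x+v)>\phi(x)$ for all $x\in X$ and all nonzero $v\in E$. This family is hereditary, and $\ker G_m\in\mathcal F$ says that each $x\in X$ is the unique minimizer of $\phi$ among the vectors with the same measurements $G_mx$. One may take the $k$-sparse vectors for $X$ and $\phi(x)=\sum|x_i|^p$ with $0<p\leq1$.

\medskip

\noindent\textbf{Example:} Given a norm on $\R^n$ and $D>1$, the subspaces whose Banach--Mazur distance to a Euclidean space is at most $D$ form a hereditary family.

\medskip

We begin by turning Lemma \ref{key} into a bound on surface area.
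\begin{lemma}\label{surface}
Let $\mathcal A$ be an increasing property, let $m\geq1$ and put $\Delta=q_{m+2}-q_m$. On the $(m+2)\times n$ matrices define $\chi(X)=\one_{\mathcal A}(X^TX)$. There is $u\in W^{1,2}(\gamma)$ with
\[
  0\leq u\leq\chi,\qquad\E(\chi-u)\leq\Delta,\qquad\E\|\nabla u\|_2\leq\sqrt m\,\Delta.
\]
\end{lemma}
\proof Apply Lemma \ref{key} to $h(Y)=\one_{\mathcal A}(Y^TY)$. Since $(PUX)^T(PUX)\preceq X^TX$, we have $0\leq f\leq\chi$. Also $\E f=\E h^2=q_m$, so \eqref{keyineq} becomes
\[
  \E\|\nabla f\|_2^2\leq m\,\E f(1-f).
\]
Put $u=2f-f^2$. Then $f\leq u\leq\chi$, which gives the first two claims. The gradient of a Sobolev function vanishes almost everywhere on its zero set, and so
\[
  \|\nabla u\|_2=2\chi(1-f)\|\nabla f\|_2\leq\sqrt m\,\chi(1-f)^2+\frac1{\sqrt m}\|\nabla f\|_2^2.
\]
Taking expectations and using $f=\chi f$,
\[
  \E\|\nabla u\|_2\leq\sqrt m\,\E\big(\chi(1-f)^2+\chi f(1-f)\big)=\sqrt m\,\E(\chi-f)=\sqrt m\,\Delta.
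\]
\qed

\begin{proposition}\label{transition}
There is $c_2\geq2$ such that for every increasing property and every $t\geq1$, if $q_m\geq e^{-t^2}$ and $\sqrt{m'}\geq\sqrt m+c_2t$, then $q_{m'}\geq1-e^{-t^2}$.
\end{proposition}
\proof Note that $m\geq1$. If the conclusion fails then $e^{-t^2}\leq q_j\leq1-e^{-t^2}$ for $m\leq j\leq m'$. For these $j$ put
\[
  r_j=\min\{q_j,1-q_j\},\qquad\ell_j=\ln\frac{q_j}{1-q_j}.
\]
Then $|\ell_j|\leq t^2$ and $\ln(1/r_j)=\ln(1+e^{|\ell_j|})\geq\frac12(1+|\ell_j|)$.

Fix $m\leq j\leq m'-2$, and take $\Delta=q_{j+2}-q_j$ and $u$ from Lemma \ref{surface}. For $0<s\leq\frac12$ the set $\{u>s\}$ lies in $\{\chi=1\}$, and by Markov's inequality it omits a part of measure at most $2\Delta$. Hence $|\gamma\{u>s\}-q_j|\leq\Delta$. If $\Delta\leq r_j/2$ it follows that $I(\gamma\{u>s\})\geq I(r_j/2)\geq I(r_j)/2$, and Theorem \ref{iso} gives $\sqrt j\,\Delta\geq I(r_j)/4$. So in every case
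\[
  \frac\Delta{r_j}\geq\min\Big\{\frac12,\frac{I(r_j)}{4r_j\sqrt j}\Big\}\geq c\sqrt{\frac{1+|\ell_j|}{m'}},
\]
where we used $j\leq m'$ and $1+|\ell_j|\leq2t^2\leq m'$. Since $\ell_{j+2}-\ell_j\geq\ln(1+\Delta/r_j)$, we obtain, with an absolute constant $c\leq1$,
\[
  \ell_{j+2}\geq\ell_j+c\sqrt{\frac{1+|\ell_j|}{m'}}.
\]
The last term is at most $1$. Therefore the increasing function $\Theta(\ell)=\int_0^\ell(1+|s|)^{-1/2}ds$ satisfies $\Theta(\ell_{j+2})-\Theta(\ell_j)\geq c/\sqrt{2m'}$. As $|\Theta(\ell_j)|\leq2t$, summation gives
\[
  \Big\lfloor\frac{m'-m}2\Big\rfloor\frac c{\sqrt{2m'}}\leq4t.
\]
But $m'-m\geq\sqrt{m'}(\sqrt{m'}-\sqrt m)\geq c_2t\sqrt{m'}$, which is a contradiction when $c_2$ is large.
\qed

The next lemma does not assume monotonicity, so it will also apply to the distortion.
\begin{lemma}\label{threshold}
Let $m_*$ be a threshold of $\{p_m\}$ and let $K\geq1$. Suppose that for all $t\geq2$
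\begin{equation}\label{T}
  p_m\geq2e^{-t^2}\ \ \mbox{and}\ \ \sqrt{m'}\geq\sqrt m+Kt\quad\Longrightarrow\quad p_{m'}\geq1-3e^{-t^2}.
\end{equation}
Then \eqref{sharp} holds with constants depending only on $K$.
\end{lemma}
\proof For $t\geq2$ we have $2e^{-t^2}<\frac12<1-3e^{-t^2}$. If $t=(\sqrt m-\sqrt{m_*})/K\geq2$, then \eqref{T} for the pair $m_*,m$ gives $1-p_m\leq3e^{-t^2}$. If $t=(\sqrt{m_*-1}-\sqrt m)/K\geq2$, then \eqref{T} for the pair $m,m_*-1$ gives $p_m<2e^{-t^2}$. For the remaining $m$ we have $|\sqrt m-\sqrt{m_*}|\leq2K+1$, and it is enough to take $C$ large.
\qed

Proposition \ref{transition} and Lemma \ref{threshold} prove the following theorem.
\begin{theorem}\label{monotone}
There are absolute constants $c,C>0$ such that for every $n$, every increasing property, every threshold $m_*$ of $\{q_m\}$ and every $m$,
\[
  \big|q_m-\one_{\{m\geq m_*\}}\big|\leq C\exp\big(-c(\sqrt m-\sqrt{m_*})^2\big).
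\]
\end{theorem}

For subspaces the window is governed by the smaller of the dimension and the codimension.
\begin{theorem}\label{subspaces}
Let $\mathcal F$ be a hereditary family, and let $\sigma_k$ be the probability that a uniformly distributed $k$-dimensional subspace of $\R^n$ belongs to $\mathcal F$. Let $k_*$ be the largest $k$ with $\sigma_k\geq\frac12$ and put $\nu=\min\{k_*+1,n-k_*\}$. Then for $0\leq k\leq n$
\[
  \big|\sigma_k-\one_{\{k\leq k_*\}}\big|\leq C\exp\Big(-\frac{c(k-k_*)^2}{\nu+|k-k_*|}\Big).
\]
\end{theorem}
\proof The increasing property $\{Q:\ker Q\in\mathcal F\}$ has $q_m=\sigma_{n-m}$ for $m\leq n$, with threshold $n-k_*$. The increasing property $\{Q:\mathrm{range}\,Q\notin\mathcal F\}$ has $q_m=1-\sigma_m$ for $m\leq n$, with threshold $k_*+1$. Apply Theorem \ref{monotone} to the one with the smaller threshold, and use
\[
  (\sqrt m-\sqrt{m_*})^2\geq\frac{(m-m_*)^2}{4(m_*+|m-m_*|)}.
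\]
The shift by $1$ in the second case affects only the constants.
\qed

Having distortion at most $D$ is not an increasing property, because a new row enlarges both $a_m$ and $b_m$. To deal with this we show that the maximum grows at a strictly slower rate than the length of a fixed vector, unless the two are already close. The proof controls the set of almost maximizers by a small Gaussian perturbation, a device familiar from the study of Gaussian fields \cite{chatterjee}.
\begin{proposition}\label{gain}
There is $0<c_3\leq\frac12$ such that for every nonempty closed $S\subset S^{n-1}$ the ratios $R_m=\beta_m/\mu_m$ are nonincreasing, and
\[
  R_m\geq\Big(1+\frac{c_3}m\Big)R_{m+1}\qquad\mbox{whenever }R_{m+1}\geq1.001.
\]
\end{proposition}
\proof Put $\delta=\mu_m(R_m-R_{m+1})$. We shall prove that $\delta\geq0$ and that for every $s>0$
\begin{equation}\label{star}
  \mu_1(R_{m+1}-1)\leq c_1\sqrt{2s\beta_m}+R_{m+1}\sqrt{2\delta/s}.
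\end{equation}
Both statements pass to limits in the Hausdorff metric, so we may assume that $S$ is finite and ordered.

Write $g=g_{m+1}$, and let $y$ be the first point of $S$ at which $\|G_{m+1}x\|_2$ is maximal. This point depends only on $Q_{m+1}$. By rotation invariance $G_{m+1}y$ is therefore distributed as $b_{m+1}\theta$, where $\theta$ is uniform on $S^m$ and independent of $b_{m+1}$. The projection of $\theta$ on $j$ coordinates has mean length $\mu_j/\mu_{m+1}$, and $R_{m+1}\geq1$. Hence
\begin{equation}\label{three}
\begin{split}
  &\E\|G_my\|_2=\mu_mR_{m+1},\qquad\E|\langle g,y\rangle|=\mu_1R_{m+1},\\
  &\E\langle g,y\rangle^2\leq\frac{\beta_{m+1}^2+1}{m+1}\leq2R_{m+1}^2.
\end{split}
\end{equation}
In particular $\delta$ is the mean of the nonnegative variable $b_m-\|G_my\|_2$. Put
\[
  N=\{x\in S:\|G_mx\|_2\geq b_m-s\}.
\]
Then $Pr(y\notin N)\leq\delta/s$, so \eqref{three} and the Cauchy--Schwarz inequality give
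\begin{equation}\label{split}
  \mu_1R_{m+1}\leq\E\max_{x\in N}|\langle g,x\rangle|+R_{m+1}\sqrt{2\delta/s}.
\end{equation}

Let $Z$ be an independent copy of $G_m$, and put $v_x=G_mx/\|G_mx\|_2$ and $Z_x=\langle v_x,Zx\rangle$. Conditionally on $G_m$ this is a Gaussian process whose squared metric is
\[
  2-2\langle v_x,v_{x'}\rangle\langle x,x'\rangle\geq2-2|\langle x,x'\rangle|=\min_\pm\|x\pm x'\|_2^2.
\]
The centered process $Y_x=|\langle g,x\rangle|-\mu_1$ satisfies $|Y_x-Y_{x'}|\leq|\langle g,x\pm x'\rangle|$ for both signs. Theorem \ref{tal}, applied conditionally on $G_m$, yields
\begin{equation}\label{compare}
  \E\max_{x\in N}|\langle g,x\rangle|\leq\mu_1+c_1\E\max_{x\in N}Z_x.
\end{equation}
For $\eta>0$ we have
\[
  \max_{x\in S}\|(G_m+\eta Z)x\|_2\geq b_m-s+\eta\max_{x\in N}Z_x,
\]
and the left side has mean $\sqrt{1+\eta^2}\,\beta_m$. Thus $\E\max_{x\in N}Z_x\leq s/\eta+\eta\beta_m/2$, and the best $\eta$ gives the bound $\sqrt{2s\beta_m}$. With \eqref{split} and \eqref{compare} this proves \eqref{star}.

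Taking the infimum over $s$ in \eqref{star} and raising to the fourth power, we get
\[
  (R_{m+1}-1)^4\leq C\beta_m\delta R_{m+1}^2\leq Cm\,R_m(R_m-R_{m+1})R_{m+1}^2.
\]
If $R_{m+1}\geq1.001$ the left side is at least $cR_{m+1}^4$. Then $\kappa=R_m/R_{m+1}\geq1$ satisfies $\kappa(\kappa-1)\geq c/m$, which implies the claim.
\qed

We are ready for the main theorem. To apply it to a set $X\subset\R^n$ with at least two points, take for $S$ the closure of the set of vectors $\frac{x-y}{\|x-y\|_2}$ with $x\neq y$ in $X$. In the setting of Theorem \ref{dg}, use only the pairs which lie in a common $W_l$.
\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $S\subset S^{n-1}$ be a nonempty closed set and let $D\geq2$. Put $p_0=0$, and for $m\geq1$ let $p_m$ be the probability that there is $L>0$ with
\[
  \frac LD\leq\|G_mx\|_2\leq L\qquad\mbox{for all }x\in S.
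\]
Then $\{p_m\}$ has a threshold $m_*$, and for every $m$
\[
  \big|p_m-\one_{\{m\geq m_*\}}\big|\leq C\exp\big(-c(\sqrt m-\sqrt{m_*})^2\big).
\]
\end{theorem}
\proof We have $p_m=Pr(b_m\leq Da_m)$, which tends to $1$ by the law of large numbers. So a threshold exists, and by Lemma \ref{threshold} it is enough to verify \eqref{T} for a large absolute constant $K\geq\max\{100,c_2+1\}$. The constants $c,C$ below do not depend on $K$. Suppose that $t\geq2$, $p_m\geq2e^{-t^2}$ and $\sqrt{m'}\geq\sqrt m+Kt$. Then $m\geq1$, $m'\geq10^4$ and $t\leq\sqrt{m'}/100$.

If $\beta_1\leq\sqrt{m'}/10$, then by Theorem \ref{gordon} and concentration we have $a_{m'}\geq0.8\sqrt{m'}$ and $b_{m'}\leq1.2\sqrt{m'}$ with probability at least $1-2e^{-t^2}$. Since $D\geq2$, this proves \eqref{T}. We may therefore assume that $\beta_1>\sqrt{m'}/10$, and Theorem \ref{gordon} gives
\begin{equation}\label{betas}
  \frac{\sqrt{m'}}{10}\leq\beta_1\leq\beta_j\leq11\beta_1\qquad\mbox{for }1\leq j\leq m'.
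\end{equation}
Introduce the intermediate dimension $k=\lceil(\sqrt m+c_2t)^2\rceil$ and put $\tau=t/\sqrt k$. Then
\begin{equation}\label{k}
  \sqrt k\leq\sqrt m+(c_2+1)t\leq\sqrt{m'},\qquad\frac1{\sqrt k}\leq\tau\leq1.
\end{equation}

\noindent\textbf{1. A lower bound for $a_{m'}$}\\
Put $s=(\beta_m-2t)/D$, which is positive by \eqref{betas}. Since $Pr(b_m<\beta_m-2t)\leq e^{-t^2}$, the assumption on $p_m$ gives $Pr(a_m\geq s)\geq e^{-t^2}$. By Proposition \ref{transition},
\[
  Pr(a_k<s)\leq e^{-t^2}.
\]
Let $\theta$ be uniform on $S^{m'-1}$ and put $B=\theta_1^2+\cdots+\theta_k^2$. This variable has mean $k/m'$ and variance at most $2k/m'^2$. By Cantelli's inequality, $\sqrt B\leq(\sqrt k+1)/\sqrt{m'}$ with probability at least $\frac12$. Realize $G_k$ as the first $k$ rows of $UG_{m'}$, where $U$ is an independent uniform element of $O(m')$. Condition on $G_{m'}$ and test with a point at which $a_{m'}$ is attained. We find that $a_k\leq a_{m'}(\sqrt k+1)/\sqrt{m'}$ with conditional probability at least $\frac12$. Consequently
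\begin{equation}\label{lower}
  Pr\Big(a_{m'}<\frac{s\sqrt{m'}}{\sqrt k+1}\Big)\leq2Pr(a_k<s)\leq2e^{-t^2}.
\end{equation}

\noindent\textbf{2. An upper bound for $\beta_{m'}$}\\
Testing with a point which maximizes $|\langle g_1,x\rangle|$ gives $\E b_{m'}^2\geq\beta_1^2+m'-1$. Hence $\beta_{m'}^2\geq1.01m'-2$ and $R_{m'}\geq1.001$. Proposition \ref{gain} now applies to every index below $m'$, and since $1+\frac{c_3}j\geq(1+\frac1j)^{c_3}$,
\begin{equation}\label{decay}
  \frac{\beta_{m'}}{\sqrt{m'}}\leq R_{m'}\leq\Big(\frac k{m'}\Big)^{c_3}\frac{\beta_k}{\mu_k}.
\end{equation}
We also claim that
\begin{equation}\label{short}
  \beta_k\leq(1+C\tau)\beta_m.
\end{equation}
If $k\leq4m$, then $R_k\leq R_m$ and \eqref{k} give
\[
  \frac{\beta_k}{\beta_m}\leq\frac{\mu_k}{\mu_m}\leq\sqrt{\frac km}\sqrt{1+\frac1m}\leq\big(1+2(c_2+1)\tau\big)(1+2\tau).
\]
If $k>4m$, then \eqref{k} gives $\tau\geq\frac1{2(c_2+1)}$, and \eqref{short} follows from \eqref{betas}.

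\medskip

\noindent\textbf{3. The distortion in dimension $m'$}\\
By \eqref{lower} and the concentration of $b_{m'}$, with probability at least $1-3e^{-t^2}$
\[
  \frac{b_{m'}}{a_{m'}}\leq D\cdot\frac{\beta_{m'}+2t}{\beta_m-2t}\cdot\frac{\sqrt k+1}{\sqrt{m'}}.
\]
By \eqref{betas}, both $2t/\beta_m$ and $2t/\beta_{m'}$ are at most $\min\{20\tau,\frac15\}$, so the middle factor is at most $(1+60\tau)\beta_{m'}/\beta_m$. In addition $(\sqrt k+1)/\mu_k\leq(1+\tau)^2$. Using \eqref{decay}, \eqref{short} and then \eqref{k}, we conclude that on this event
\[
  \frac{b_{m'}}{a_{m'}}\leq D(1+c_4\tau)\Big(\frac k{m'}\Big)^{c_3}\leq
  D\,\frac{1+c_4\tau}{\big(1+(K-c_2-1)\tau\big)^{2c_3}},
\]
where $c_4$ does not depend on $K$. Choose $K$ with $(K-c_2)^{2c_3}\geq1+c_4$. The denominator is a concave function of $\tau$ which is at least the numerator at $\tau=0$ and at $\tau=1$, and hence on all of $[0,1]$. Thus $b_{m'}\leq Da_{m'}$ on this event, and \eqref{T} is proved.
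\qed

\begin{remark}\label{cap}
The window has the optimal order for every $D\geq2$. Fix $w>0$, and let $S$ be the cap around $e_1$ of angular radius $\arcsin(w/\sqrt n)$. For fixed $m$ and $n\rightarrow\infty$, the set $G_mS$ approaches the ball of radius $w$ around $G_me_1$. Hence $p_m\rightarrow Pr(\chi_m^2\geq r)$ with $r=\big(w\frac{D+1}{D-1}\big)^2$, where $\chi_m^2$ is a chi-square variable. When $m=r+s\sqrt{2r}+O(1)$ and $r\rightarrow\infty$, this limit tends to $\Phi(s)$. The probability that $\ker G_m$ misses $S$ behaves in the same way, with $r=w^2$.
\end{remark}

\begin{remark}
A lower bound on $D$ is necessary. For $S=\{e_1,e_2\}$, $D=1+\varepsilon$ and $m=\lceil s^2/\varepsilon^2\rceil$, the central limit theorem gives $p_m\rightarrow2\Phi(s)-1$ as $\varepsilon\rightarrow0$. The window is then as long as $m_*$ itself.
\end{remark}

Among increasing properties, escape from the caps of Remark \ref{cap} has asymptotically the slowest transition. For these caps the two sides of the next inequality agree in the limit, so the constant $\sqrt2$ cannot be increased.
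\begin{theorem}\label{constant}
For each $0<\varepsilon<\frac12$ there is $m_0(\varepsilon)$ such that for every $n$ and every increasing property, if $m'\geq m\geq m_0(\varepsilon)$ and $q_m\geq\varepsilon$, then
\[
  q_{m'}\geq\Phi\Big(\Phi^{-1}(q_m)+\sqrt2\big(\sqrt{m'}-\sqrt m\big)\Big)-\varepsilon.
\]
\end{theorem}
\proof We first show that as $j\rightarrow\infty$, uniformly in $n$ and in the property,
\begin{equation}\label{step}
  \sqrt j\,(q_{j+2}-q_j)\geq\sqrt2\,I(q_j)-o(1).
\end{equation}
Take $\Delta=q_{j+2}-q_j$, $\chi$ and $u$ from Lemma \ref{surface}, and $X,Y,X'$ with $j+2$ rows as in Proposition \ref{noise}. We use the rotation argument of Maurey and Pisier; see \cite{ledoux}. For each $\alpha$, the matrix $X\cos\alpha+Y\sin\alpha$ and its derivative in $\alpha$ are independent and standard Gaussian. Integrating over $0\leq\alpha\leq\arccos\rho$ gives
\[
  \E|u(X)-u(X')|\leq\sqrt{2/\pi}\,\arccos(\rho)\,\E\|\nabla u\|_2,
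\]
first for smooth functions and then on $W^{1,2}(\gamma)$ by density. Lemma \ref{surface} and Proposition \ref{noise} therefore imply, with $z=\Phi^{-1}(q_{j+2})$,
\[
  \Big(\sqrt{\frac2\pi}\arccos\rho+\frac2{\sqrt j}\Big)\sqrt j\,\Delta\geq
  \frac{\arccos(\rho^2)}\pi\exp\Big(-\frac{z^2}{1+\rho^2}\Big)-\varepsilon_{j+2}(\rho).
\]
As $\rho\rightarrow1$ the ratio $\arccos(\rho^2)/\arccos\rho$ tends to $\sqrt2$, and the exponential tends to $e^{-z^2/2}=\sqrt{2\pi}\,I(q_{j+2})$ uniformly in $z$. Choosing first $\rho$ and then $j$, we obtain \eqref{step} with $I(q_{j+2})$ in place of $I(q_j)$. If $\Delta\leq1/\sqrt j$ these differ by $o(1)$, and otherwise \eqref{step} is trivial because $\sqrt2\,I<1$.

We may assume that $q_{m'}\leq1-\varepsilon$. Then for $m\leq j\leq m'$ the numbers $z_j=\Phi^{-1}(q_j)$ lie in $[-A,A]$, where $A=\Phi^{-1}(1-\varepsilon)$, and $I(q_j)=\Phi'(z_j)\geq\Phi'(A)$. Given $0<\eta<\frac12$, it follows from \eqref{step} that for $m_0$ large and $m\leq j\leq m'-2$
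\[
  z_{j+2}-z_j\geq(1-\eta)\sqrt{2/j}\geq(1-\eta)\sqrt2\big(\sqrt{j+2}-\sqrt j\big).
\]
Summing, and using $0\leq z_{m'}-z_m\leq2A$, we get
\[
  \sqrt2\big(\sqrt{m'}-\sqrt m\big)\leq z_{m'}-z_m+4A\eta+\sqrt{2/m_0}.
\]
The last two terms can be made smaller than $\varepsilon$ in total, and $\Phi$ is $1$-Lipschitz.
\qed

\begin{remark}
Let $M$ be the first $m$ with $Q_m\in\mathcal A$. By Theorem \ref{constant}, for fixed $s>0$ each of the events $\pm(M-m_*)>s\sqrt{2m_*}$ has probability at most $\Phi(-s)+o(1)$ as $m_*\rightarrow\infty$. Theorem \ref{monotone} supplies uniform integrability, so $\E(M-m_*)^2\leq(2+o(1))m_*$. The constant $2$ is the one in the variance bound of McCoy and Tropp \cite{mt} for the intrinsic volumes of a convex cone.
\end{remark}

\begin{remark}
Theorem \ref{subspaces} applies to the kernel of a matrix with independent rows uniform on $S^{n-1}$. However, our results do not extend to the whole class of matrices in \cite{dg13}. Let the entries be independent and uniform on $[-\sqrt3,\sqrt3]$, and put
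\[
  S=\Big\{x\in S^{n-1}:\sum_{i\geq2}|x_i|\leq(1-\varepsilon)|x_1|\Big\}.
\]
The kernel meets $S$ exactly when the first column lies in $(1-\varepsilon)$ times the absolutely convex hull of the other columns. For fixed $m$ and $n\rightarrow\infty$ this hull fills the cube, and the probability tends to $(1-\varepsilon)^m$. Both the threshold and the window have order $1/\varepsilon$.
\end{remark}

In fact such slow transitions occur for every non-Gaussian law of finite variance.
\begin{proposition}\label{only}
Let $\xi$ be a centered random variable of variance $1$ which is not Gaussian. There are arbitrarily small $\varepsilon>0$ and closed sets $T_n\subset\R^n$, depending on $\varepsilon$, with the following property. For each fixed $m$, the probability that the row space of an $m\times n$ matrix of independent copies of $\xi$ misses $T_n$ tends to $(1-\varepsilon)^m$ as $n\rightarrow\infty$.
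\end{proposition}
\proof Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$. Put $B=[0,\infty)^r\cup(-\infty,0]^r$ and $\varepsilon=Pr((\xi_1,\ldots,\xi_r)\in B)$. This number is positive and tends to $0$ as $r\rightarrow\infty$. For $n\geq r$ let $T_n$ consist of the vectors $v$ with $(v_1,\ldots,v_r)\in B$ whose empirical distribution $\frac1n\sum_j\delta_{v_j}$ is within $\eta_n$ of the law of $\xi$ in the quadratic Wasserstein metric. Here $\eta_n\rightarrow0$ so slowly that a random row satisfies the second condition with probability tending to $1$. Then the probability that some row lies in $T_n$ tends to $1-(1-\varepsilon)^m$.

Conversely, use the first $n$ columns of one infinite array with $m$ rows. Almost surely the empirical distribution of the columns converges, in the same metric, to the law of $(\xi_1,\ldots,\xi_m)$. Suppose that for infinitely many $n$ a combination of the rows with coefficient vector $\alpha^{(n)}$ lies in $T_n$. Comparing second moments gives $\|\alpha^{(n)}\|_2\rightarrow1$, and for a limit point $\alpha$ the sum $\sum\alpha_i\xi_i$ has the law of $\xi$. If $\max|\alpha_i|<1$, then iterating this identity and applying the central limit theorem shows that $\xi$ is Gaussian, as in P\'olya's classical characterization. Hence $\alpha=\pm e_i$ for some $i$. Since $B$ is closed and symmetric, the first $r$ entries of the $i$-th row form a point of $B$. So, almost surely on the event that no row begins with a point of $B$, the row space misses $T_n$ for all large $n$. That event has probability $(1-\varepsilon)^m$.
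\qed

\section{Appendix}

\textbf{Proof of Proposition \ref{noise}:}\\
Put $q=\E\chi(X)$. We may assume that $0<q<1$. Let $\zeta,\zeta'$ be jointly Gaussian standard variables with correlation $\rho^2$, and define
\[
  J(x,y)=Pr\big(\zeta\leq\Phi^{-1}(x),\ \zeta'\leq\Phi^{-1}(y)\big).
\]
This function is smooth on $(0,1)^2$, is $1$-Lipschitz in each variable, and satisfies $J(x,y)\geq xy$. Differentiating $J_x=\Phi\big((\Phi^{-1}(y)-\rho^2\Phi^{-1}(x))/\sqrt{1-\rho^4}\big)$ and the analogous formula for $J_y$ gives
\begin{equation}\label{hess}
  J_{xy}>0,\qquad J_{xx}=-\rho^2\frac{I(y)}{I(x)}J_{xy},\qquad J_{yy}=-\rho^2\frac{I(x)}{I(y)}J_{xy}.
\end{equation}
The derivative of a bivariate normal distribution function with respect to the correlation is its density. Hence
\[
  q-J(q,q)=\int_{\rho^2}^1\frac{e^{-z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\geq
  \frac{\arccos(\rho^2)}{2\pi}\exp\Big(-\frac{z^2}{1+\rho^2}\Big).
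\]
Since $\E|\chi(X)-\chi(X')|=2q-2\E\chi(X)\chi(X')$, it remains to prove that
\begin{equation}\label{stab}
  \E\chi(X)\chi(X')\leq J(q,q)+o(1)
\end{equation}
as $m\rightarrow\infty$, uniformly in $n$ and $\chi$.

Let $T_\sigma$ be the Ornstein--Uhlenbeck operator which multiplies $\mathcal H_r$ by $\sigma^r$. Fix $0<\eta<\frac14$, and put $\sigma=1-\eta$, $w=T_\sigma\chi$ and $v=\eta+(1-2\eta)T_\sigma w$. The function $v$ is $O(m)$-invariant, takes values in $[\eta,1-\eta]$, and $|\E v-q|\leq\eta$. Moreover
\[
  \E v(X)v(X')=(\E v)^2+(1-2\eta)^2\sum_{r\geq1}(\rho\sigma^4)^r\E\chi_r^2,
\]
which tends to $\E\chi(X)\chi(X')=\sum_r\rho^r\E\chi_r^2$ as $\eta\rightarrow0$, uniformly in $m$, $n$ and $\chi$. So \eqref{stab} will follow if we show, for fixed $\eta$, that
\begin{equation}\label{goal}
  \E J\big(v(X),v(X')\big)\leq J(\E v,\E v)+o(1).
\end{equation}

Reveal the rows of $X$ and $X'$ one pair at a time, and let $d_i,d_i'$ be the martingale differences of $v(X)$ and $v(X')$. Condition on the first $i-1$ pairs. Then $d_i$ is a centered function of the $i$-th row of $X$. It is even, because changing the sign of a row is an orthogonal transformation. The same holds for $d_i'$ and $X'$. Their Hermite expansions start in degree $2$, so their conditional covariance is at most $\rho^2$ times the product of their conditional standard deviations. By \eqref{hess}, the second order term in the Taylor expansion of $J$ at the $i$-th step has nonpositive conditional mean. The first order term has conditional mean zero, and the third derivatives of $J$ are bounded on $[\eta,1-\eta]^2$. Therefore
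\[
  \E J\big(v(X),v(X')\big)\leq J(\E v,\E v)+C(\rho,\eta)\sum_{i=1}^m\E|d_i|^3.
\]
Let $\E_i$ denote integration over the $i$-th row. A product of Hermite polynomials of total degree $r$ involves at most $r$ rows, so
\[
  \sum_{i=1}^m\E(w-\E_iw)^2\leq\sum_rr\sigma^{2r}\E\chi_r^2\leq C(\eta).
\]
By invariance under permutations of the rows, each summand on the left is at most $C(\eta)/m$. Put $p=1+\sigma^{-2}$, so that $2<p<3$. We have $|d_i|\leq1$, and $d_i$ is a conditional expectation of $v-\E_iv=(1-2\eta)T_\sigma(w-\E_iw)$. Nelson's hypercontractive inequality \cite{janson} states that $T_\sigma$ is a contraction from $L_2(\gamma)$ to $L_p(\gamma)$. Hence
\[
  \sum_{i=1}^m\E|d_i|^3\leq\sum_{i=1}^m\E|d_i|^p\leq m\Big(\frac{C(\eta)}m\Big)^{p/2}.
\]
The right side tends to $0$, which proves \eqref{goal}.
\qed

\end{document}
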